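# OPTIMAL SHIFTING OF PENALTY FUNCTIONALS FOR NONCONVEX PROBLEMS WITH CONSTRAINTS IN A HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The shifted penalty method of Hestenes [7] and Powell [11], now usually called the augmented Lagrangian method, solves a constrained problem while the penalty coefficient $\varrho$ stays fixed. For nonconvex problems with a cone constraint in a Hilbert space, Theorem (5.3) of Wierzbicki and Kurcyusz [16] gives linear convergence, with any prescribed ratio if $\varrho$ is large. It assumes that the penalty functionals are minimized globally, and that all slightly perturbed problems have unique solutions and unique, Lipschitz continuous Lagrange multipliers.

Later work has replaced these hypotheses by second order conditions [3], [6], error bounds [8] or variational convexity [14]. Those theorems estimate the rate of particular rules for the shift. They do not determine the best rate that any rule can guarantee.

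We determine this rate exactly. As in [16], the minimizations are global, though they may be inexact. We assume only a two-sided estimate of the optimal value at the single unperturbed point. The lower estimate is quadratic, with a constant $a$, and the upper one involves an arbitrary nondecreasing modulus $\omega$. No differentiability, convexity or uniqueness is required. Put $r=\varrho-a>0$ and
$$T(t)^2=\min_{s\ge0}\,[(t-rs)^2+2r\omega(s)].$$
For exact minimization the main results are as follows.

* If the multiplier step $\varrho$ is replaced by $r$, each iteration reduces a distance $t$ from the multiplier set to at most $T(t)$. When $\omega(s)=o(s)$, the multipliers converge in norm from every starting point (Theorem (4.3)).
* If $\omega(s)=o(s)$ and the constraint space has infinite dimension, this bound is optimal. For every deterministic method which sees only the results of such minimizations, there is one problem on which its error is at least the corresponding iterate of $T$ at *every* step (Theorem (5.3)). In a separable space, randomization does not help (Theorem (5.4)).
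* For $a\ge0$ and $\varrho>2a$, a necessary and sufficient condition is found for the classical step $\varrho$ to converge on the whole class. For quadratic $\omega$ we obtain the conclusions of [16, Theorem (5.3)] under weaker hypotheses (Theorem (4.7)).

Several ingredients are borrowed. Modified multiplier steps were studied by Bertsekas [1], and Rockafellar [14] uses a step of the form $\varrho-a$ under variational convexity. In dual terms, our iteration is a subgradient method for a convex function with a quadratic upper bound. Goujaud, Taylor and Dieuleveut [4] proved the basic one-step inequality for such functions, their exact complexity without a growth condition, and linear rates under quadratic growth.

Our lower bounds follow the resisting oracle scheme of Nemirovsky and Yudin [9]. Their closest predecessors are the exact results of Guille-Escuret et al. [5], for a class defined by gradient inequalities, and of Wang [15], for Lipschitz convex functions with error bounds. As in [5], we hide the solution in a shrinking sphere and modify a radial function locally. The new element is Lemma (5.2), which does this for an arbitrary modulus, with no loss in the constants, while keeping all earlier answers globally minimal.

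## 2. Shifted penalty functional

Let $H$ be a real Hilbert space, $D\subset H$ a nonempty closed convex cone, $D^*$ its dual cone, and $x^{D^*}$ the projection of $x$ on $D^*$. Let $E$ be any nonempty set, $Q\colon E\to\boldsymbol R$ and $P\colon E\to H$. Consider the problems
$$(2.1)\qquad \text{minimize } Q(y)\quad\text{subject to } y\in Y_p=\{y\in E\colon p-P(y)\in D\},$$
and write $\hat Q(p)=\inf_{Y_p}Q$. The problem to be solved is the one with $p=0$, and $\hat Q(0)$ is assumed finite.

For $\varrho>0$ the *shifted penalty functional* is
$$\Phi(y,\varrho,v)=Q(y)+\tfrac12\varrho\|(P(y)+v)^{D^*}\|^2 .$$
The sign of $v$ is the one matching the iteration in [16, Theorem (5.3)]. We work with $\lambda=\varrho v$ and put
$$\Psi(y,\lambda)=\Phi(y,\varrho,v)-\tfrac12\varrho\|v\|^2,\qquad \pi(y,\lambda)=(P(y)+v)^{D^*}-v .$$
By Moreau's decomposition, $x^{D^*}$ is the element of least norm in $x+D$. Hence
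$$(2.2)\qquad \Psi(y,\lambda)=Q(y)+\min\{\langle\lambda,p\rangle+\tfrac12\varrho\|p\|^2\colon p-P(y)\in D\},$$
and the minimum is attained only at $p=\pi(y,\lambda)$.

The *shifted penalty method with step* $\tau>0$ and tolerances $\varepsilon_n\ge0$ is
$$(2.3)\qquad \Psi(y_n,\lambda_n)\le\inf_E\Psi(\cdot,\lambda_n)+\varepsilon_n,\qquad p_n=\pi(y_n,\lambda_n),\qquad \lambda_{n+1}=\lambda_n+\tau p_n .$$
The classical method has $\tau=\varrho$. When $\varepsilon_n=0$, the existence of $y_n$ is assumed. Since $y_n\in Y_{p_n}$, the norm of $p_n$ bounds the constraint violation, and $\hat Q(p_n)\le Q(y_n)$. By (2.2),
$$(2.4)\qquad Q(y_n)+\langle\lambda_n,p_n\rangle+\tfrac12\varrho\|p_n\|^2\le\hat Q(p)+\langle\lambda_n,p\rangle+\tfrac12\varrho\|p\|^2+\varepsilon_n\quad\forall p\in H .$$

The following fact is Proposition (3.6) of [16]. It is used only in Section 3.

(2.5) *Let $E$ be a Banach space, and let $Q,P$ be Fréchet differentiable, or $Q$ convex and $P$ $D$-convex. If $y$ minimizes $\Psi(\cdot,\lambda)$, then $y$ solves* (2.1) *for $p=\pi(y,\lambda)$, and $\eta=\lambda+\varrho p$ is a Lagrange multiplier of that problem at $y$.*

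In the differentiable case the last statement means that $\eta\in D^*$, $\langle\eta,P(y)-p\rangle=0$ and $Q_y(y)+P_y^*(y)\eta=0$.

## 3. Classes of optimization problems

For real $a$ define the closed convex set
$$(3.1)\qquad \Lambda_a=\{\eta\in H\colon \hat Q(p)\ge\hat Q(0)-\langle\eta,p\rangle-\tfrac12a\|p\|^2\ \ \forall p\in H\}.$$
Stability of degree 2 [13], [16] asks for such an inequality near $p=0$. If, in addition, some $\Phi(\cdot,\varrho,0)$ is bounded below, the inequality extends to all $p$ after $a$ is enlarged.

A *modulus* is a nondecreasing lower semicontinuous function $\omega\colon[0,\infty)\to[0,\infty]$ with $\omega(0)=0$. Infinite values allow purely local estimates. For $k>0$ and $0<\delta\le\infty$, let $\omega_{k,\delta}(s)$ equal $\frac12ks^2$ if $s\le\delta$, and $\infty$ otherwise.

(3.2) DEFINITION. The problem is *of type* $(a,\omega)$, with *multiplier set* $\Lambda$, if $\Lambda$ is a nonempty closed convex subset of $\Lambda_a$ and
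$$\hat Q(p)\le\hat Q(0)+\sup_{\eta\in\Lambda}\langle-\eta,p\rangle-\tfrac12a\|p\|^2+\omega(\|p\|)\quad\forall p\in H .$$

If $\eta$ is the projection of a point $\lambda$ on $\Lambda$ and $p$ is a nonnegative multiple of $\eta-\lambda$, then the supremum is attained at $\eta$.

When $\omega(s)=o(s)$, the set $\Lambda$ is determined by the problem: it equals $\Lambda_{a'}$ for every $a'\ge a$. Indeed, if $\lambda\in\Lambda_{a'}\setminus\Lambda$, then such a $p$ of norm $s$ gives $s\|\lambda-\eta\|\le\frac12(a'-a)s^2+\omega(s)$, which fails for small $s$.

As an example, let $E$ be a Hilbert space, $H=E\times E$, $D=\{0\}$, $P(y)=(y,y)$, and let $Q$ be any functional with $0\le Q(y)\le\|y\|^2$. This problem is of type $(0,\omega_{1,\infty})$. Its multiplier set $\{(\xi,-\xi)\colon\xi\in E\}$ is unbounded, and arbitrarily small perturbations make it infeasible. It is therefore not covered by [16], whereas every problem covered there is covered here.

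(3.3) PROPOSITION. *In the setting of* (2.5)*, assume the hypotheses of* [16, Theorem (5.3)]:

(a) *for $p$ near zero,* (2.1) *has a unique solution and a unique multiplier $\eta(p)$, which is Lipschitz continuous in $p$ with constant $R$;*

(b) *$\Phi(\cdot,\varrho,v)$ attains its minimum for all large $\varrho$ and all $v$ in a fixed neighbourhood of zero.*

*Then the problem is of type $(a,\omega_{a+R,\delta})$ for some $a,\delta>0$, with $\Lambda=\{\eta(0)\}$. Moreover, $\hat Q-\frac12R\|\cdot\|^2$ is concave near zero.*

*Proof.* Let (a) hold for $\|p\|\le\delta_0$, with $\|\eta(p)\|\le M$ there. By (b) with $v=0$, there are $C,\varrho_1$ such that $\hat Q(p)\ge-C-\frac12\varrho_1\|p\|^2$ for all $p$.

For large $\varrho$ and all $\|\lambda\|\le M+1$, the functional $\Psi(\cdot,\lambda)$ has a minimizer $y$. By (2.4) with $p=0$, the vector $\pi=\pi(y,\lambda)$ satisfies
$$\tfrac12(\varrho-\varrho_1)\|\pi\|^2\le\hat Q(0)+C+(M+1)\|\pi\| .$$
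Fix $\varrho>R$ so large that this forces $\|\pi\|\le\delta_0$.

Let $\|p\|<2\delta:=\min(\delta_0,1/\varrho)$ and take $\lambda=\eta(p)-\varrho p$. By (2.5), $\eta(\pi)=\lambda+\varrho\pi$. Thus $\varrho\|\pi-p\|=\|\eta(\pi)-\eta(p)\|\le R\|\pi-p\|$, so $\pi=p$. Now (2.4) gives
$$\hat Q(p')\ge\hat Q(p)-\langle\eta(p),p'-p\rangle-\tfrac12\varrho\|p'-p\|^2\quad\forall p'\in H .$$
In particular $\eta(0)\in\Lambda_a$ with $a=\varrho$. Exchanging $p$ and $p'$ shows that $\hat Q$ has the Fréchet gradient $-\eta(p)$ for $\|p\|<2\delta$. This gradient is $R$-Lipschitz. On that ball, therefore, $\hat Q-\frac12R\|\cdot\|^2$ is concave and $\hat Q(p)\le\hat Q(0)-\langle\eta(0),p\rangle+\frac12R\|p\|^2$. ∎

The upper estimate can also be checked at a single solution, which need not be isolated.

(3.4) PROPOSITION. *Let $E$ be a Banach space and $Q,P$ continuously Fréchet differentiable. Let $\eta\in\Lambda_a$, let $\hat y$ solve* (2.1) *for $p=0$, and suppose that*
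$$0\in\operatorname{int}\,[P(\hat y)+P_y(\hat y)E+(D\cap\eta^\perp)] .$$
*Then the problem is of type $(a,\omega)$ with $\Lambda=\{\eta\}$ and $\omega(s)=o(s)$. If the derivatives are Hölder continuous near $\hat y$ with exponent $\theta\in(0,1]$, one can take $\omega(s)=O(s^{1+\theta})$.*

*Proof.* Take $\varrho>\max(a,0)$. By (2.2) and (3.1), $\Psi(\cdot,\eta)\ge\hat Q(0)$, and this value is attained with $y=\hat y$, $p=0$. By (2.5), $-P(\hat y)\in D\cap\eta^\perp$, and $L=Q+\langle\eta,P\rangle$ has zero derivative at $\hat y$.

Under the stated interior condition, Robinson's stability theorem [12] provides a constant $c$ and, for each small $p$, a point $y$ with $p-P(y)\in D\cap\eta^\perp$ and $\|y-\hat y\|\le c\|p\|$. Hence
$$F(p):=\hat Q(p)-\hat Q(0)+\langle\eta,p\rangle+\tfrac12a\|p\|^2\le L(y)-L(\hat y)+\tfrac12a\|p\|^2 .$$
The right side is $o(\|p\|)$, or $O(\|p\|^{1+\theta})$ in the Hölder case. Put $\omega(s)=\sup_{\|p\|<2s}F(p)$ for $s>0$. ∎

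From now on $\varrho>\max(a,0)$ and $r=\varrho-a$.

Our counterexamples will mostly be *model problems*, defined as follows. Let $D=\{0\}$ and $\eta\in H$. Let $E$ be the disjoint union of $E_0=\{x\in H\colon\omega(\|x\|)<\infty\}$ and a set $J$ of positive integers. To each $j\in J$ attach a pair $(u_j,h_j)\in H\times[0,\infty)$. Put
$$P(x)=x,\quad h(x)=\omega(\|x\|)\quad(x\in E_0),\qquad P(j)=u_j,\quad h(j)=h_j\quad(j\in J),$$
$$Q(y)=-\langle\eta,P(y)\rangle-\tfrac12a\|P(y)\|^2+h(y).$$
This problem has $\hat Q(0)=0$ and is of type $(a,\omega)$ with $\Lambda=\{\eta\}$. Here $\pi(y,\lambda)=P(y)$, and
$$(3.5)\qquad 2r\Psi(y,\lambda)+\|\lambda-\eta\|^2=\|\lambda-\eta+rP(y)\|^2+2rh(y).$$

## 4. Convergence of the shifted penalty method

For a modulus $\omega$ and $t\ge0$, define $T(t)\ge0$ by
$$(4.1)\qquad T(t)^2=\min_{s\ge0}\,[(t-rs)^2+2r\omega(s)]=\min_{0\le x\le1}\,[(1-x)^2t^2+2r\omega(xt/r)] .$$
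The two minima agree because $\omega$ is nondecreasing. The second shows that $T$ is nondecreasing and $T(t)\le t$. The first shows that $T(t)^2-t^2$ extends to a finite concave function on $\boldsymbol R$, so $T$ is continuous. If $\omega(s)=o(s)$, then $T(t)<t$ for all $t>0$. Given $d>0$, put
$$(4.2)\qquad t_1=d,\qquad t_{n+1}=\big(T(t_n)^2+2r\varepsilon_n\big)^{1/2}.$$

(4.3) THEOREM. *Let the problem be of type $(a,\omega)$ and $\operatorname{dist}(\lambda_1,\Lambda)\le d$. Apply* (2.3) *with $\tau=r$. Then*

(i) $\operatorname{dist}(\lambda_n,\Lambda)\le t_n$ *for all $n$.*

(ii) *If $\omega(s)=o(s)$ and $\sum\varepsilon_n<\infty$, then $t_n\to0$, $p_n\to0$, $Q(y_n)\to\hat Q(0)$, and $\lambda_n$ converges in norm to some $\eta_0\in\Lambda$, with*
$$\|\lambda_n-\eta_0\|\le t_n+\Big(t_n^2+2r\sum_{j\ge n}\varepsilon_j\Big)^{1/2}.$$

*Proof.* For $\eta\in\Lambda$ write $e=\lambda_n-\eta$ and
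$$F_\eta(p)=\hat Q(p)-\hat Q(0)+\langle\eta,p\rangle+\tfrac12a\|p\|^2\ge0 .$$
Multiply (2.4) by $2r$, use $\hat Q(p_n)\le Q(y_n)$ and complete the squares. This gives
$$(4.4)\qquad \|e+rp_n\|^2+2rF_\eta(p_n)\le\|e+rp\|^2+2rF_\eta(p)+2r\varepsilon_n\quad\forall p\in H .$$
Let $\eta$ be the projection of $\lambda_n$ on $\Lambda$, and let $p=-xe/r$ with $0\le x\le1$. By the remark following (3.2), $F_\eta(p)\le\omega(x\|e\|/r)$. Minimizing over $x$, we get
$$(4.5)\qquad \|e+rp_n\|^2\le T(\|e\|)^2+2r\varepsilon_n .$$
Since $e+rp_n=\lambda_{n+1}-\eta$ and $T$ is nondecreasing, (i) follows by induction.

For (ii), the inequality $t_{n+1}^2\le t_n^2+2r\varepsilon_n$ shows that $t_n$ converges. Its limit is a fixed point of $T$, hence zero. Taking $p=0$ in (4.4) gives $\|\lambda_{j+1}-\eta\|^2\le\|\lambda_j-\eta\|^2+2r\varepsilon_j$ for all $j$ and all $\eta\in\Lambda$. With $\eta$ the projection of $\lambda_n$, we obtain
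$$\|\lambda_m-\lambda_n\|\le t_n+\Big(t_n^2+2r\sum_{j\ge n}\varepsilon_j\Big)^{1/2}\qquad(m>n).$$
Thus $\lambda_n$ converges to a point of $\Lambda$ with the stated estimate, and $p_n=(\lambda_{n+1}-\lambda_n)/r\to0$. Finally, for any fixed $\eta\in\Lambda_a$, (3.1) and (2.4) give
$$(4.6)\qquad -\langle\eta,p_n\rangle-\tfrac12a\|p_n\|^2\le Q(y_n)-\hat Q(0)\le-\langle\lambda_n,p_n\rangle+\varepsilon_n .$$
Hence $Q(y_n)\to\hat Q(0)$. ∎

The method uses $a$, but neither $\omega$ nor $d$. For $\varepsilon_n=0$ the following cases are typical.

* If $\omega=\omega_{k,\delta}$ and $d\le r\delta$, then $T(t)=\sqrt\kappa\,t$ on $[0,d]$, where $\kappa=k/(r+k)$. Convergence is linear.
* If $\omega(s)=o(s^2)$, then $T(t)=o(t)$. Convergence is superlinear with fixed $\varrho$.
* Let $\omega(s)=Ls^{1+\theta}/(1+\theta)$ near zero, with $L>0$ and $0<\theta<1$. Then $t^2-T(t)^2\sim\frac{2r\theta}{1+\theta}L^{-1/\theta}t^{1+1/\theta}$ as $t\to0$. The increments of $t_n^{1-1/\theta}$ therefore tend to $\frac{1-\theta}{1+\theta}rL^{-1/\theta}$, and
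$$t_n\sim L^{1/(1-\theta)}\Big(\frac{1-\theta}{1+\theta}\,rn\Big)^{-\theta/(1-\theta)} .$$

We turn to the classical step.

(4.7) THEOREM. *Let $a\ge0$, $\varrho>2a$, $\tau=\varrho$, $\varepsilon_n=0$ and $d>0$.*

(i) *One has $\operatorname{dist}(\lambda_n,\Lambda)\to0$ for all problems of type $(a,\omega)$ and all runs with $\operatorname{dist}(\lambda_1,\Lambda)\le d$ if and only if*
$$T(t)<(1-2a/\varrho)\,t\quad\text{for }0<t\le d .$$

(ii) *Let $\omega=\omega_{k,\delta}$ and $0<\alpha<1$. There is a $\varrho_\alpha$, depending only on $a,k,\delta,d,\alpha$, with the following property. If $\varrho\ge\varrho_\alpha$ and $\operatorname{dist}(\lambda_1,\Lambda)\le d$, then $\lambda_n$ converges to some $\eta_0\in\Lambda$ and, for all $n$,*
$$\|p_{n+1}\|\le\alpha\|p_n\|,\qquad\|\lambda_{n+1}-\eta_0\|\le\alpha\|\lambda_n-\eta_0\| .$$

*Proof.* Let $\eta$ be the projection of $\lambda_n$ on $\Lambda$, $e=\lambda_n-\eta$ and $d_n=\|e\|$. Inequality (4.5) does not depend on the step, and $r(\lambda_{n+1}-\eta)=\varrho(e+rp_n)-ae$. Hence
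$$d_{n+1}\le\|\lambda_{n+1}-\eta\|\le S(d_n),\qquad S(t):=(at+\varrho T(t))/r .$$
The condition in (i) says that $S(t)<t$ on $(0,d]$. As $S$ is continuous, it implies $d_n\to0$.

Suppose the condition fails at some $t\in(0,d]$. Take the model problem with $H=\boldsymbol R$, $\eta=0$ and the two pairs $(\pm2t/\varrho,0)$. For $\lambda=t$, the right side of (3.5) is at least $T(t)^2$ on $E_0$ and exceeds $t^2$ at the positive pair. At the negative pair it equals $(1-2a/\varrho)^2t^2\le T(t)^2$. This point is therefore a minimizer, and it sends $\lambda=t$ to $-t$. By symmetry the method cycles.

For (ii), let $\varrho$ be so large that $d\le r\delta$. Then $S(t)=qt$ on $[0,d]$, where $q=(a+\varrho\sqrt\kappa)/r\to0$ as $\varrho\to\infty$. Assume $q<1$. From $\|e+\varrho p_n\|\le qd_n$ we get
$$d_{n+1}\le qd_n,\qquad (1-q)d_n\le\varrho\|p_n\|\le(1+q)d_n .$$
So $\lambda_n$ converges to some $\eta_0\in\Lambda$, and
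$$\|\lambda_{n+1}-\eta_0\|\le\sum_{j>n}\varrho\|p_j\|\le\frac{q(1+q)}{1-q}\,d_n .$$
Since $d_n\le\|\lambda_n-\eta_0\|$, both assertions hold once $q(1+q)/(1-q)\le\alpha$. ∎

In (ii) the $\lambda_n$ are bounded uniformly for large $\varrho$, so $v_n$ and $p_n$ stay in prescribed neighbourhoods of zero. Thus (3.3) and (4.7 ii) contain Theorem (5.3) of [16].

If $a>0$ and $\omega(s)/s^2\to\infty$ as $s\to0$, then $T(t)/t\to1$ by (4.1). In that case, for each $\varrho>2a$ and $d>0$, the classical method cycles on some problem of the class. The step $r$ still converges whenever $\omega(s)=o(s)$.

## 5. Optimality among all shifting methods

(5.1) DEFINITION. A *shifting method* produces at stage $n$ a query $\lambda_n\in H$ and an estimate $\tilde\lambda_n\in H$ of a multiplier. It then receives an *answer* $(y_n,Q(y_n),P(y_n))$, where $y_n$ is an $\varepsilon_n$-minimizer of $\Psi(\cdot,\lambda_n)$. Both $\lambda_n$ and $\tilde\lambda_n$ are arbitrary functions of the earlier answers and of $a,\omega,\varrho,d,\{\varepsilon_j\}$. In a *randomized* method they are Borel functions of the earlier answers and a random seed.

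No restriction is placed on memory, on computation, or on the position of the queries. The method of Theorem (4.3), with $\lambda_1=0$ and $\tilde\lambda_n=\lambda_n$, has error at most $t_n$ whenever $\operatorname{dist}(0,\Lambda)\le d$.

By (3.5) and (4.1), in a model problem the minimum of $\Psi(\cdot,\lambda)$ over $E_0$ equals
$$B_\eta(\lambda)=\frac{T(\|\lambda-\eta\|)^2-\|\lambda-\eta\|^2}{2r}\le0 .$$
A minimizer in $E_0$ points from $\lambda$ towards $\eta$. The next lemma replaces it by a point which discloses only one new coordinate of $\eta$.

(5.2) LEMMA. *Let $W$ be a subspace of $H$, let $c,\lambda\in W$, and let $w\perp W$ be a unit vector. Let $t\ge t'\ge0$ and $\varepsilon\in\boldsymbol R$ satisfy $t'^2=T(t)^2+2r\varepsilon$, and put $\beta=(t^2-t'^2)^{1/2}$. There is a pair $(u,h)\in(W+\boldsymbol Rw)\times[0,\infty)$ with the following property. Consider any model problem in which this pair is attached to a point $j$ and*
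$$\eta=c+\beta w+z,\qquad z\perp W+\boldsymbol Rw,\qquad\|z\|=t' .$$
*Then $Q(j)$ and $P(j)$ do not depend on $z$, and*
$$\Psi(j,\lambda')\ge B_\eta(\lambda')+\varepsilon\quad\forall\lambda'\in W,$$
*with equality for $\lambda'=\lambda$.*

*Proof.* The number $\ell=\|\lambda-\eta\|=(\|\lambda-c\|^2+t^2)^{1/2}$ does not depend on $z$, and $\ell\ge t$. Let $x\in[0,1]$ attain the second minimum in (4.1) for $T(\ell)$. Define
$$ru=x(c-\lambda)+\beta w,\qquad 2rh=(1-x)^2t^2+2r\omega(x\ell/r)-T(t)^2 .$$
Since $\omega(x\ell/r)\ge\omega(xt/r)$, formula (4.1) gives $h\ge0$. Since $u\perp z$, the value $Q(j)$ does not depend on $z$.

By (3.5), the point $u^0=x(\eta-\lambda)/r$ minimizes $\Psi(\cdot,\lambda)$ over $E_0$. For $\lambda'\in W$ put $A=\lambda'-c+x(c-\lambda)\in W$. Then
$$\lambda'-\eta+ru=A-z,\qquad\lambda'-\eta+ru^0=A-(1-x)(\beta w+z).$$
Both decompositions are orthogonal, so
$$\begin{aligned}\|\lambda'-\eta+ru\|^2+2rh&=\|A\|^2+(1-x)^2t^2+2r\omega(x\ell/r)+2r\varepsilon\\&=\|\lambda'-\eta+ru^0\|^2+2r\omega(\|u^0\|)+2r\varepsilon .\end{aligned}$$
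By (3.5), this says that $\Psi(j,\lambda')=\Psi(u^0,\lambda')+\varepsilon$ for all $\lambda'\in W$. The inequality and the case of equality follow. ∎

(5.3) THEOREM. *Let $\dim H=\infty$ and $\omega(s)=o(s)$. Suppose that the sequence* (4.2) *is nonincreasing and tends to zero, as it always does when all $\varepsilon_n=0$. For every deterministic shifting method there are a problem of type $(a,\omega)$, with $\Lambda=\{\eta\}$ and $\|\eta\|=d$, and a sequence of admissible answers such that*
$$\|\tilde\lambda_n-\eta\|\ge t_n\quad\text{for all }n .$$

*Proof.* Put $\beta_n=(t_n^2-t_{n+1}^2)^{1/2}$. We construct orthonormal vectors $w_n$, pairs $(u_n,h_n)$ and answers by induction.

At stage $n$ the earlier answers determine $\lambda_n$ and $\tilde\lambda_n$. Let
$$W_n=\operatorname{span}\{\lambda_1,\tilde\lambda_1,\dots,\lambda_n,\tilde\lambda_n,w_1,\dots,w_{n-1}\},\qquad c_n=\sum_{j<n}\beta_jw_j,$$
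and choose a unit vector $w_n\perp W_n$. Obtain $(u_n,h_n)$ from Lemma (5.2) with
$$(W,c,\lambda,w,t,t',\varepsilon)=(W_n,c_n,\lambda_n,w_n,t_n,t_{n+1},\varepsilon_n).$$
By the lemma, $Q(j)$ and $P(j)$ are now fixed for $j\le n$, whatever the later vectors will be. Answer with a point $y_n\in\{1,\dots,n\}$ at which $\Psi(\cdot,\lambda_n)=Q+\langle\lambda_n,P\rangle+\frac12\varrho\|P\|^2$ is smallest.

Now put $\eta=\sum_j\beta_jw_j$ and take the model problem with all these pairs. As $t_n\to0$, we have $\sum_{j\ge n}\beta_j^2=t_n^2$. Hence $\|\eta\|=d$, and $\eta$ has the form required by the lemma at every stage.

The answers are admissible. Indeed, $y_n$ is at least as good as every $j\le n$, and in particular
$$\Psi(y_n,\lambda_n)\le\Psi(n,\lambda_n)=B_\eta(\lambda_n)+\varepsilon_n .$$
On $E_0$ we have $\Psi(\cdot,\lambda_n)\ge B_\eta(\lambda_n)$. The same holds at every $j>n$ by the lemma, because $\lambda_n\in W_j$ and $\varepsilon_j\ge0$.

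Finally, $\tilde\lambda_n\in W_n$ and $\operatorname{dist}(\eta,W_n)=t_n$. ∎

Under these assumptions, therefore, $t_n$ is the least error that can be guaranteed at stage $n$. The single rule $\lambda_{n+1}=\lambda_n+(\varrho-a)p_n$ attains it for all $n$, $d$ and $\omega$ at once.

The proof exploits ties between old and new points. The next theorem removes these ties and also covers random choices.

(5.4) THEOREM. *Let $H$ be separable and of infinite dimension, $\omega(s)=o(s)$ and $\varepsilon_n=0$. For every randomized shifting method, every $N$ and every $\gamma>0$, there is a model problem with $\|\eta\|=d$ and $J$ finite such that, outside an event of probability at most $\gamma$,*
$$\|\tilde\lambda_n-\eta\|\ge t_n-\gamma\quad\text{for all }n\le N .$$
*Here ties within $J$ are resolved by the smallest index, and other ties arbitrarily.*

*Proof.* Decreasing $N$ if necessary, assume $t_N>0$. By continuity of $T$, choose $\mu_1>\dots>\mu_N=0$ so small that
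$$s_1=d,\qquad s_{n+1}^2=T(s_n)^2-2r\mu_n\quad(n<N)$$
defines positive numbers with $s_n\ge t_n-\gamma/2$. Put $\beta_n=(s_n^2-s_{n+1}^2)^{1/2}$ for $n<N$, and $\beta_N=s_N$.

We build $J$ in $N-1$ generations. Along with it we simulate a run in which the $n$th answer is the best point of the first $n$ generations, with ties resolved by the smallest index.

The generations before the $n$th determine the law of $(\lambda_n,\tilde\lambda_n)$ in this run. Choose a nonempty compact set $K_n$ containing both vectors with probability at least $1-\gamma/N$, and put
$$C_n=\frac2r\Big(d+\max_{\lambda\in K_n}\|\lambda\|\Big).$$
Choose $0<\gamma_n\le\gamma/2$, with $2C_n\gamma_n<\mu_n-\mu_{n+1}$ if $n<N$, and a finite $\gamma_n$-net $Z_n\subset K_n$. Let $W_n$ be spanned by $Z_1,\dots,Z_n,w_1,\dots,w_{n-1}$, and take a unit vector $w_n\perp W_n$. For $n<N$, generation $n$ consists of one pair for each $\lambda\in Z_n$, given by Lemma (5.2) with
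$$(W,c,w,t,t',\varepsilon)=\Big(W_n,\sum_{j<n}\beta_jw_j,\,w_n,\,s_n,\,s_{n+1},\,-\mu_n\Big).$$
Finally put $\eta=\sum_{n\le N}\beta_nw_n$.

We claim that, for $n<N$ and $\lambda\in K_n$, all minimizers of $\Psi(\cdot,\lambda)$ lie in the first $n$ generations. By (3.5), if $\Psi(y,\cdot)\le0$ at some point of $K_n$, then $\|P(y)\|\le C_n$, so $\Psi(y,\cdot)$ is $C_n$-Lipschitz. Take $\lambda'\in Z_n$ within $\gamma_n$ of $\lambda$, and let $j$ be the point built for $\lambda'$. Then $\Psi(j,\lambda')=B_\eta(\lambda')-\mu_n<0$, whence
$$\Psi(j,\lambda)\le B_\eta(\lambda')-\mu_n+C_n\gamma_n<0 .$$
Suppose that $y$ lies in $E_0$ or in a later generation, and that $\Psi(y,\lambda)\le\Psi(j,\lambda)$. Then
$$B_\eta(\lambda')-\mu_{n+1}\le\Psi(y,\lambda')\le B_\eta(\lambda')-\mu_n+2C_n\gamma_n,$$
contrary to the choice of $\gamma_n$. This proves the claim.

With probability at least $1-\gamma$, the simulated run has $\lambda_n,\tilde\lambda_n\in K_n$ for all $n\le N$. By the claim it then coincides with the true run up to the $N$th query and estimate. On this event,
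$$\|\tilde\lambda_n-\eta\|\ge\operatorname{dist}(\eta,W_n)-\gamma_n=s_n-\gamma_n\ge t_n-\gamma .\qquad∎$$

For $\omega=\omega_{k,\infty}$ and $\varepsilon_n=0$, the problem in Theorem (5.3) can be given $C^\infty$ data. Let $Q_0$ be the quadratic functional $Q|_{E_0}$. The numbers $\Delta_j=Q_0(u_j)-Q(j)$ are nonnegative, since $\Psi(j,\lambda_j)=B_\eta(\lambda_j)\le\Psi(u_j,\lambda_j)$. Take a smooth $\chi\colon\boldsymbol R\to[0,1]$ equal to $1$ on $[-\frac14,\frac14]$ and to $0$ outside $(-\frac12,\frac12)$. On $H\times\boldsymbol R$ put
$$\tilde P(x,s)=x+\sum_j\chi(s-j)(u_j-x),\qquad\tilde Q(x,s)=Q_0(\tilde P(x,s))-\sum_j\Delta_j\,\chi(2s-2j).$$
This problem has the same $\hat Q$, and the point $(0,j)$ plays the role of $j$.

## 6. Two related classes of problems

For quadratic $\omega$ the optimal ratio $\sqrt\kappa$ is of order $\varrho^{-1/2}$. A one-sided curvature bound in a whole neighbourhood improves it to order $\varrho^{-1}$, and the same step remains optimal. By (3.3), this case includes the problems of [16].

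(6.1) THEOREM. *Let $k>0$, $\kappa=k/(r+k)$ and $\varepsilon_n=0$.*

(i) *Let $\eta\in\Lambda_a$, and let $\hat Q-\frac12(k-a)\|\cdot\|^2$ be finite and concave for $\|p\|<\delta$. Suppose that $\|\lambda_1-\eta\|\le d$ and $2d/r+d/\sqrt{k(r+k)}<\delta$. Then the step $\tau=r$ gives*
$$\|\lambda_{n+1}-\eta\|\le\kappa\|\lambda_n-\eta\|\quad\text{for all }n .$$

(ii) *Let $\dim H=\infty$. For every deterministic shifting method there are a problem as in* (i)*, with $\delta=\infty$ and $\|\eta\|=d$, and admissible answers such that $\|\tilde\lambda_n-\eta\|\ge\kappa^{n-1}d$ for all $n$. This remains true if the method may choose at each stage any positive penalty coefficient in $(a,\varrho]$.*

*Proof.* (i) Write $F=F_\eta$, so that $F-\frac12k\|\cdot\|^2$ is concave on the ball. Suppose that $\bar p$ lies in the ball and that $F(\bar p+x)\ge F(\bar p)+\langle\xi,x\rangle-C\|x\|^2$ for small $x$. Then
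$$F(\bar p+x)\le F(\bar p)+\langle\xi,x\rangle+\tfrac12k\|x\|^2$$
whenever $\bar p+x$ lies in the ball. Indeed, the difference $G(x)$ of the two sides is concave and $G(0)=0$. So for small $s>0$ we have $G(x)\le-G(-sx)/s\le(C+\frac12k)s\|x\|^2$, and we let $s\to0$.

With $\bar p=0$ this gives $F(p)\le\frac12k\|p\|^2$ on the ball. Let $e=\lambda_n-\eta$, with $\|e\|\le d$, and $e'=e+rp_n$. Taking $p=-e/(r+k)$ in (4.4), we get
$$\|e'\|^2+2rF(p_n)\le\kappa\|e\|^2 .$$
Hence $\|p_n\|\le2d/r$ and $\|e'\|/k\le d/\sqrt{k(r+k)}$, so $p_n$ and $p_n+e'/k$ lie in the ball.

Inequality (4.4) also says that $F(p_n+x)\ge F(p_n)-\langle e',x\rangle-\frac12r\|x\|^2$. The first paragraph, with $\bar p=p_n$, now yields
$$0\le F(p_n+e'/k)\le F(p_n)-\|e'\|^2/(2k).$$
Therefore $(1+r/k)\|e'\|^2\le\kappa\|e\|^2$, that is, $\|e'\|\le\kappa\|e\|$.

(ii) Put $t_n=\kappa^{n-1}d$, and define $\beta_n,W_n,w_n,c_n,\eta$ from this sequence as in the proof of (5.3). Set $m_0=\eta$, $g_0=0$ and, for $j\ge1$,
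$$m_j=c_j+\frac{\beta_j}{1-\kappa}\,w_j,\qquad g_j=\frac{\kappa t_j^2}{r}.$$
Take $D=\{0\}$, $E=H\times\{0,1,2,\dots\}$, $P(x,j)=x$ and
$$Q(x,j)=\tfrac12(k-a)\|x\|^2-\langle m_j,x\rangle+g_j .$$
Using $\beta_j^2=(1-\kappa^2)t_j^2$, we compute for $j\ge1$
$$\|\eta-m_j\|^2=\frac{2\kappa^2t_j^2}{1-\kappa}=2kg_j,\qquad \|\lambda-m_j\|^2=\|\lambda-\eta\|^2+2(r+k)g_j\quad(\lambda\in W_j).$$
The first identity gives $Q(x,j)+\langle\eta,x\rangle+\frac12a\|x\|^2\ge0$. Thus $\hat Q(0)=0$ and $\eta\in\Lambda_a$. The required concavity holds because $\hat Q-\frac12(k-a)\|\cdot\|^2$ is an infimum of affine functions.

Let the $n$th penalty coefficient be $a+r'$, where $0<r'\le r$. The minimum of $\Psi((\cdot,j),\lambda_n)$ is attained at $x=(m_j-\lambda_n)/(r'+k)$ and equals $g_j-\|\lambda_n-m_j\|^2/(2(r'+k))$. For $j=0$ and for $j\ge n$, this is
$$-\frac{\|\lambda_n-\eta\|^2}{2(r'+k)}-\frac{r-r'}{r'+k}\,g_j,$$
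which is smallest at $j=n$. So a global minimizer can be chosen with $1\le j\le n$, using only data fixed at stage $n$. We answer with it. As before, $\|\tilde\lambda_n-\eta\|\ge\operatorname{dist}(\eta,W_n)=t_n$. ∎

Finally we drop the upper estimate altogether. The next theorem shows that the lower estimate cannot be dropped as well. Its proof adapts known arguments: the monotonicity estimate for relaxed proximal steps [2, Theorem 2.4], Opial's argument [10], and a counterpart of the example in [4, Theorem 2.3].

(6.2) THEOREM. (i) *Let $\Lambda_a\ne\emptyset$, $0<\tau<r$ and $\sum\varepsilon_n<\infty$. Then, from every starting point, $p_n\to0$, $Q(y_n)\to\hat Q(0)$, and $\lambda_n$ converges weakly to a point of $\Lambda_\varrho$.*

(ii) *Conversely, suppose that some bounded sequence $\{\lambda_n\}$ has $\varepsilon_n$-minimizers with $\varepsilon_n\to0$, $p_n\to0$ and $Q(y_n)\to\hat Q(0)$. Then $\Lambda_\varrho\ne\emptyset$.*

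(iii) *If $\tau=r/2$, $\varepsilon_n=0$, $\lambda_1=0$ and $\operatorname{dist}(0,\Lambda_a)\le d$, then*
$$\min_{n\le N}\|p_n\|\le\frac{2d}{r\sqrt N}.$$
*When $\dim H=\infty$, no deterministic shifting method guarantees a smaller value on this class.*

*Proof.* Let $g(\lambda)=\hat Q(0)-\inf_E\Psi(\cdot,\lambda)$. By (2.2), $g$ is nonnegative and weakly lower semicontinuous, and its zero set is $\Lambda_\varrho$. For $\eta\in\Lambda_a$, (2.3) and (3.1) give $\langle\lambda_n-\eta,p_n\rangle+\frac12r\|p_n\|^2\le\varepsilon_n-g(\lambda_n)$. Hence
$$(6.3)\qquad\|\lambda_{n+1}-\eta\|^2\le\|\lambda_n-\eta\|^2-\tau(r-\tau)\|p_n\|^2-2\tau g(\lambda_n)+2\tau\varepsilon_n .$$

(i) By (6.3), $\|\lambda_n-\eta\|$ converges, $p_n\to0$ and $g(\lambda_n)\to0$. So all weak cluster points lie in $\Lambda_\varrho$, and (4.6) gives $Q(y_n)\to\hat Q(0)$.

Let $\eta'$ be a weak cluster point. For small $s>0$ we have $\eta+s(\eta'-\eta)\in\Lambda_{a+sr}$ and $\tau<\varrho-(a+sr)$. The same reasoning shows that the distance from $\lambda_n$ to this point converges, and therefore $\langle\lambda_n,\eta'-\eta\rangle$ converges. For two cluster points $\eta',\eta''$, it follows that $\langle\lambda_n,\eta'-\eta''\rangle$ converges. Comparing its limits along the two subsequences gives $\eta'=\eta''$.

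(ii) The assumptions give $g(\lambda_n)\to0$, so any weak cluster point lies in $\Lambda_\varrho$.

(iii) Summing (6.3) gives the upper bound. For the lower bound put $\sigma=2d/(r\sqrt N)$, and choose $w_1,\dots,w_N$ as in the proof of (5.3). Take $D=\{0\}$, $E=\{0,\dots,N\}$ and
$$P(0)=0,\quad Q(0)=0,\qquad P(j)=\sigma w_j,\quad Q(j)=-\tfrac12\varrho\sigma^2\quad(j\ge1).$$
The vector $\eta=\frac12r\sigma\sum_jw_j$ lies in $\Lambda_a$ and has norm $d$. For $j=0$ and $j\ge n$ we have $\Psi(j,\lambda_n)=0$. Thus the best of the points $1,\dots,n$ is an admissible answer at stage $n$, and it has $\|p_n\|=\sigma$. ∎

## 7. Conclusions

The convergence theorem of [16] needs neither unique solutions nor Lipschitz continuous multipliers. A two-sided quadratic estimate of the optimal value at one point is enough. With the step $\varrho-a$, the upper estimate may have any modulus $\omega(s)=o(s)$. In infinite dimensions the resulting error bound is then the best that any shifting method can guarantee, at every iteration and with the exact constant.

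Three restrictions should be kept in mind. The minimizations are global up to a tolerance, so our results do not contain the theorems on local minimization in [3], [6], [8], [14]. The optimal step requires a valid constant $a$. The lower bounds concern the classes and the information specified above; faster methods are not excluded for convex problems, for Lipschitz continuous multipliers, or in a fixed finite dimension.
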